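# Out-of-Distribution Bounds for Arbitrary Quantum Channels from Product-State Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two quantum channels nearly agree on random product states, must they nearly agree on Haar-random states? This is known for unitaries, while for general channels the converse fails by an exponential factor. We show that the answer is nevertheless yes for every pair of channels, with no restriction on Kraus rank, locality or sparsity. On $n$ qubits and at small additive error $\beta$, the product-state risk controls the Haar risk with optimal overhead $n^{\Theta(\log 1/\beta)}$. We then classify all i.i.d. product ensembles of pure states. The overhead is polynomial for every fixed $\beta$ exactly when the ensemble is unbiased and informationally complete. To leading order, its degree is then $\ln(1/\beta)/(2\ln\frac1{1-\eta})$, where $\eta$ is the expressivity. For unital channels, the guarantee holds in both directions and extends to all locally scrambling test ensembles.

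## I. Introduction

Product states are the cheapest inputs on which to train a model of a quantum process, but the model is usually needed on entangled inputs. For unitaries this mismatch is harmless. Caro et al. [2] showed that the risks on random product states and on Haar-random states agree up to constant factors. Favre, Angrisani and Holmes [1] found the tight constants and explained them through the *bias* and *expressivity* of the training ensemble.

For channels, Ref. [1] obtains a guarantee for sparse Pauli channels and two no-go results. In one, transferring a guarantee from Haar-random to product states costs a factor $(2^n+1)/12$, even with additive error $1/4$. In the other, real product states fail to detect a difference between two channels. These examples are taken as evidence that unitarity is what makes transfer possible.

Neither example covers the direction used in applications, where one trains on random product states and tests on entangled ones. The results we know of in that direction restrict the problem. Gate verification assumes that one of the two channels is unitary [3,4]. Huang, Chen and Preskill [5] allow any channel but predict only bounded-degree observables. Flammia and O'Donnell [7] recover a channel's Pauli error rates, which do not determine a general channel.

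In this work we ask what product-state training guarantees about the full output of an *arbitrary* channel. We find that it always controls the Haar risk, with an overhead polynomial in $n$ at any fixed additive error. At the error $1/4$ considered in Ref. [1], the overhead is a constant. As the error decreases, the degree of the polynomial must grow, and we determine the exact rate. That rate is set by the expressivity, which for unitaries only sets a constant factor. We also show that the exponential separation of Ref. [1] is impossible for unital channels.

Several of our tools come from elsewhere. Our main object is a version of the Shor–Laflamme weight enumerator [8]. Extrapolating a bounded analytic generating function is a standard method in population recovery [9,10], which Ref. [7] connected to product inputs. Our treatment of non-unital channels borrows the low-influence idea of invariance principles [11] and a moment inequality used in entanglement detection [12]. The scale $\log(1/\beta)/\log\frac1{1-\eta}$ also appears in Ref. [6], in an upper bound for in-distribution prediction of a single observable.

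## II. Background

The input consists of $n$ blocks of $b$ qubits, with $b$ fixed. We write $q=2^b$ and $d=q^n$. Let $\mathcal E_A,\mathcal E_B$ be channels from this system to a common finite-dimensional output, and let $\Delta=\mathcal E_A-\mathcal E_B$. As in Ref. [1], the risk on an ensemble $\mathcal Q$ is
$$R_{\mathcal Q}=\tfrac12\,\mathbb E_{\rho\sim\mathcal Q}\|\Delta(\rho)\|_2^2\in[0,1].$$

We train on $\mathcal P^{\otimes n}$, where $\mathcal P$ is a pure-state ensemble on one block, and call the risk $R_{\rm train}$. When $\mathcal P$ is the single-qubit Haar ensemble, we call it $R_{\rm prod}$. The risk on globally Haar-random states is $R_{\rm Haar}$. The *overhead* $\alpha_n(\beta)$ is the least $\alpha\in[0,\infty]$ such that
$$R_{\rm Haar}\le \alpha R_{\rm train}+\beta\qquad\text{for all pairs of channels.}$$

The moment matrix of $\mathcal P$ has entries $M_{PQ}=\mathbb E\langle P\rangle\langle Q\rangle$, indexed by Pauli strings. Let $\lambda$ be the largest eigenvalue of its non-identity block. The expressivity is $\eta=1-\lambda$, and $\mathcal P$ is unbiased if its average state is $I/q$ [1]. We call $\mathcal P$ *complete* if $M$ is invertible. Equivalently, no nonzero observable has zero expectation on almost every state. The $b$-qubit Haar ensemble is unbiased and complete, with $\lambda=1/(2^b+1)$.

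## III. Preliminaries

*The Haar risk.* Let $J$ be the difference of the two unit-trace Choi states. The Haar second moment $(I+\mathrm{SWAP})/(d(d+1))$ gives
$$2R_{\rm Haar}=\frac d{d+1}\left(\|\Delta(I/d)\|_2^2+\|J\|_2^2\right).\tag{1}$$
This identity holds for any Hermiticity-preserving $\Delta$. If $\mathcal P$ is unbiased, convexity bounds the first term in parentheses by $2R_{\rm train}$. Hence
$$\tfrac13\|J\|_2^2\le R_{\rm Haar}\le R_{\rm train}+\tfrac12\|J\|_2^2.\tag{2}$$

*An illustrative example.* Let $\mathcal E_A$ return its input with probability $1/3$ and the maximally mixed state otherwise. Let $\mathcal E_B$ apply $Z$ to one uniformly random qubit. A typical product state survives $\mathcal E_B$ with probability about $1/3$, and the rest of the output is spread thinly over $n$ directions. As a result $R_{\rm prod}=O(1/n)$, whereas $R_{\rm Haar}\to1/18$ (Appendix D). Some dependence on $n$ is therefore unavoidable.

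*Interpolating between the risks.* Independently for each block, supply a training state with probability $u$, and half of a maximally entangled pair otherwise. The mean squared distance between the outputs, references included, is a polynomial $w(u)$ with
$$w(0)=\|J\|_2^2,\qquad w(1)=2R_{\rm train}.$$
Our proofs rest on two facts. First, $|w|$ is $O(w(1))$ on a vertical segment of length about $1/\sqrt n$ through $u=1$. Second, after a truncation of the output space, complete positivity bounds $|w|$ on the disc $|u|\le1/\lambda$, independently of $n$. Analytic continuation then carries smallness from $u=1$ to $u=0$.

## IV. Arbitrary Channels

### A. A general guarantee

**Theorem 1 (Product-to-Haar guarantee).** *For all pairs of channels on $n$ input qubits,*
$$R_{\rm Haar}\le 7\,R_{\rm prod}^{\,1/\log_3(250n)}.$$
*Consequently, for every $\beta\in(0,1)$,*
$$R_{\rm Haar}\le(250n)^{\log_3(7/\beta)}\,R_{\rm prod}+\beta .$$

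See Appendix B for the proof. The overhead is polynomial for constant $\beta$ and quasi-polynomial for inverse-polynomial $\beta$. Only second moments enter, so the training qubits may equally be drawn from the six Pauli eigenstates.

### B. Tight bounds

Our main result identifies which product ensembles give such a guarantee, and at what cost.

**Theorem 2 (Classification of product ensembles).** *Fix $\mathcal P$ and $\beta\in(0,1)$, and let $n\to\infty$.*

1. *If $\mathcal P$ is unbiased and complete, then for every integer $k\ge1$,*
$$\beta>2(1-\eta)^{2k}\quad\Longrightarrow\quad\alpha_n(\beta)=O(n^{k-1}),\tag{3}$$
$$\beta<\frac{\eta}{18k}(1-\eta)^{2k}\quad\Longrightarrow\quad\alpha_n(\beta)=\Omega(n^{k}).\tag{4}$$
*For $k=1$, the conclusion of (4) holds for all $\beta<(1-\eta)^2/2$.*
2. *If $\mathcal P$ is biased, then $\alpha_n(\beta)\ge e^{\Omega(n)}$.*
3. *If $\mathcal P$ is not complete and $\beta<2/(3q^2)$, then $\alpha_n(\beta)=\infty$.*

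The proof is in Appendices C and D. In the first case, for small $\beta$, the overhead lies between two polynomials that both have degree
$$\frac{\ln(1/\beta)}{2\ln\frac1{1-\eta}}+O\!\left(\log\log\frac1\beta\right).$$
For single-qubit Haar training the leading term is $\log_9(1/\beta)$. The overhead is bounded for $\beta>2/9$, and is $\Theta(n)$ for $2/81<\beta<1/18$. For Haar blocks the lower bounds use Pauli channels, so coherent and non-unital errors are no worse at leading order.

Taking $k=1$ shows how much entanglement the training data needs in order to remove the dependence on $n$.

**Corollary 1 (Block-size threshold).** *For training on products of Haar-random $b$-qubit blocks, $\alpha_n(\beta)$ is bounded in $n$ if $2^b+1>\sqrt{2/\beta}$. It grows at least linearly if $2^b+1<\frac12\sqrt{2/\beta}$.*

### C. Changing the training loss

The example of Section III hides its error in many small eigenvalues. A training loss that detects these also removes the dependence on $n$ (Appendix B).

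**Proposition 1 (Trace-norm training).** *Let $\ell=\mathbb E\|\Delta(\psi)\|_1$, averaged over products of Haar-random qubits. Then $R_{\rm Haar}\le5\sqrt\ell$ for all pairs of channels.*

## V. Unital Channels

The channels behind the exponential separation of Ref. [1] send the maximally mixed state to a state of rank two. We now show that non-unitality is essential there. Call an ensemble of pure or mixed states *locally scrambling* if it is invariant under products of single-qubit unitaries.

**Theorem 3 (Unital guarantees).** *Let $\omega=1/\log_9(250n)$. For all pairs of unital $n$-qubit channels,*
$$R_{\rm Haar}\le3R_{\rm prod}^{\,\omega},\qquad R_{\rm prod}\le3R_{\rm Haar}^{\,\omega}.\tag{5}$$
*In neither bound can the base $9$ be increased, even if the constants $3$ and $250$ are changed. Moreover, every locally scrambling ensemble $\mathcal Q$ satisfies*
$$R_{\mathcal Q}\le3\min\{R_{\rm prod},R_{\rm Haar}\}^{1/(14\ln 3n)}.\tag{6}$$

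See Appendix E for the proof. As in Theorem 1, each bound gives an overhead $n^{O(\log1/\beta)}$ for small $\beta$. The theorem covers all Pauli channels, sparse or not, and all circuits subject to Pauli noise.

## VI. Discussion

Generalization from product to Haar-random inputs does not require unitarity. Leaving the unitary setting changes its cost, from the factor $1/\eta$ of Ref. [1] to a polynomial whose degree is set by $\eta$. It also adds one condition on the moment matrix, namely invertibility.

Three points remain open. The constant in (3) comes from a compactness argument and is not explicit. The thresholds in (3) and (4) differ by a factor $36k/\eta$. Finally, we do not know whether product training controls every locally scrambling ensemble when the channels are not unital.

## Appendix A: General framework

In Appendices A–C, $\mathcal P$ is unbiased and complete. We write $\tau$ for the normalized trace.

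Choose a Hermitian basis of one-block operators that contains $I$, is orthonormal for $\tau$, and diagonalizes $M$. Thus $\mathbb E\langle P\rangle\langle P'\rangle=s_P\delta_{PP'}$, with $s_I=1$ and $0<s_P\le\lambda$ otherwise. For single-qubit Haar training we take the Pauli basis, with $s_P=1/3$ for $P\neq I$.

Since $\operatorname{Tr}M=q$, the smallest eigenvalue satisfies $s_{\min}\le1/q$. Also $\lambda<1$. Indeed, $s_P\le\mathbb E\langle P^2\rangle=1$, and equality for $P\ne I$ would make almost every state an eigenvector of $P$. Every commutator $i[P,Q]$ would then have zero expectation, contradicting completeness.

From now on, $P=P_1\otimes\dots\otimes P_n$ is a string of basis elements. Its support is $\{l:P_l\ne I\}$, its weight $|P|$ is the size of the support, and $s_P=\prod_ls_{P_l}$. For a map $\Phi(\rho)=\sum_ic_iK_i\rho K_i^\dagger$ with real $c_i$ and normalized Choi matrix $J_\Phi$, define
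$$x_P(\Phi)=d^{-2}\|\Phi(P)\|_2^2,$$
$$a_P(\Phi)=\operatorname{Tr}\!\big[(J_\Phi(I\otimes P^T))^2\big]=\sum_{i,j}c_ic_j\,|\tau(PK_i^\dagger K_j)|^2 .$$
We omit the argument when $\Phi=\Delta$.

**Lemma A.1 (MacWilliams identity).** *For all $u_1,\dots,u_n\in\mathbb C$,*
$$W(u_1,\dots,u_n):=\sum_Pa_Ps_P\prod_{l\in\operatorname{supp}P}u_l=\sum_Px_P\prod_{l=1}^n\Big(u_ls_{P_l}+\frac{1-u_l}q\Big).\tag{7}$$

*Proof.* Both sides are affine in each $u_l$, so we may take $u$ to be the indicator of a set $T$. Let $\varphi$ consist of training states on $T$ and maximally entangled pairs elsewhere. We evaluate $\mathbb E\|(\Delta\otimes\mathrm{id})(\varphi)\|_2^2$ in two ways.

Since $\varphi$ is pure, this equals $\sum_{i,j}c_ic_j\mathbb E|\langle K_i^\dagger K_j\rangle_\varphi|^2$. Using $\langle K\rangle_\varphi=\sum_{\operatorname{supp}P\subseteq T}\tau(PK)\langle P\rangle$ gives the left side.

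Alternatively, expand each training state as $q^{-1}\sum\langle P_l\rangle P_l$ and each pair as $q^{-2}\sum P_l\otimes P_l^T$. Cross terms vanish, which gives the right side. ∎

For a set $F$ of blocks, let $w_F(u)$ be $W$ with $u_l=0$ on $F$ and $u_l=u$ elsewhere. The polynomial of Section III is $w=w_\emptyset$. Write $\bar{\mathcal E}=(\mathcal E_A+\mathcal E_B)/2$. Let $c$ be the maximum of $|1-1/(qs)|$ over the eigenvalues $s$ of $M$, so that $c=1/2$ for single-qubit Haar training.

**Lemma A.2.** *Let $\mathcal E_A,\mathcal E_B$ be completely positive and trace non-increasing.*

1. *$w_F(0)=\|J\|_2^2$ and $w_F(1)\le2(qs_{\min})^{-|F|}R_{\rm train}$, with equality if $F=\emptyset$.*
2. *For real $v$, $|w_F(1+iv)|\le e^{nc^2v^2/2}\,w_F(1)$. If $|v|\le1/c$, then $w_F(1+v)\ge0$.*
3. *$|a_P|\le4a_P(\bar{\mathcal E})$ and $\sum_Pa_P(\bar{\mathcal E})\le\|\bar{\mathcal E}(I)\|_\infty$. In particular,*
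$$|w_F(u)|\le4\sum_{\operatorname{supp}P\cap F=\emptyset}a_P(\bar{\mathcal E})\,|\lambda u|^{|P|}.$$

*Proof.* (1) The previous proof identifies $w_F(0)$ and $w_\emptyset(1)$. On the right of (7), changing $u_l$ from $1$ to $0$ multiplies each nonnegative term by at most $1/(qs_{\min})$.

(2) At $u_l=1+\zeta$, the $l$th factor on the right of (7) is $s_{P_l}(1+\zeta\theta)$, with $\theta$ real and $|\theta|\le c$. Both claims follow because $x_P\ge0$.

(3) List the Kraus operators of both maps together. Then $c_i=\pm1$ for $\Delta$ and $c_i=1/2$ for $\bar{\mathcal E}$, which gives the first claim. Parseval's identity gives $\sum_Pa_P(\bar{\mathcal E})=d^{-1}\operatorname{Tr}[\bar{\mathcal E}(I)^2]$, and $\operatorname{Tr}\bar{\mathcal E}(I)\le d$. Finally, $s_P\le\lambda^{|P|}$. ∎

The norm of $\bar{\mathcal E}(I)$ can be exponentially large. However, the output directions responsible contribute little to $\|J\|_2$.

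**Lemma A.3 (Output truncation).** *Let $L\ge1$, and let $\Pi$ be the spectral projector of $\bar{\mathcal E}(I)$ for $[0,L]$. Replace both channels by $\Pi\mathcal E(\cdot)\Pi$. Then the new average satisfies $\bar{\mathcal E}(I)\le L$, no Schatten norm of $\Delta(\rho)$ increases, and $\|J\|_2^2$ decreases by at most $8/L$.*

*Proof.* Only the last claim needs an argument. The projector $\Pi^\perp$ has rank $m\le d/L$. Every positive $Y$ on $\mathbb C^m\otimes\mathbb C^d$ satisfies $Y\le m\,I\otimes\operatorname{Tr}_1Y$, as one sees by averaging over the $m^2$ Weyl operators. The reference marginal of the Choi state $J_A$ is $I/d$, so $\|\Pi^\perp J_A\Pi^\perp\|_\infty\le1/L$. Therefore
$$\|\Pi^\perp J_A\|_2^2\le\|J_A^{1/2}\Pi^\perp J_A^{1/2}\|_\infty\operatorname{Tr}J_A\le1/L,$$
and likewise for $J_B$. It follows that $\|J\|_2^2-\|\Pi J\Pi\|_2^2\le2\|\Pi^\perp J\|_2^2\le8/L$. ∎

## Appendix B: Explicit bounds

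Here $\mathcal P$ is the single-qubit Haar ensemble and $\omega=1/\log_9(250n)$. We need an explicit case of the two-constants theorem.

**Lemma B.1.** *Let $\{u_0,u_1\}=\{0,1\}$. Suppose a polynomial $f$ satisfies $|f(u)|\le C$ for $|u|\le3$, and $|f(u_0+iv)|\le C\varepsilon$ for real $|v|\le n^{-1/2}$. Then $|f(u_1)|\le C\varepsilon^\omega$.*

*Proof.* We may assume $0<\varepsilon<1$. In the variable $z=u/3$, the segment becomes a segment $\Gamma$ of half-length $h=1/(3\sqrt n)$. With $a$ uniform on $\Gamma$, put
$$U(z)=\mathbb E_a\ln\left|\frac{1-\bar az}{z-a}\right|.$$
This function is continuous on the closed unit disc, harmonic off $\Gamma$, and zero on the unit circle.

For $z\in\Gamma$ we have $|1-\bar az|\le11/9$ and $\mathbb E_a\ln|z-a|^{-1}\le\ln(e/h)$. Hence $U\le\frac12\ln(100n)$ on $\Gamma$. The maximum principle on the disc minus $\Gamma$ gives
$$\ln|f(3z)/C|\le\frac{2U(z)}{\ln(100n)}\ln\varepsilon .$$

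At $z_1=u_1/3$ we have $|1-\bar az_1|\ge1$ and $\mathbb E_a|z_1-a|^2=\frac19(1+\frac1{3n})$. By Jensen's inequality, $2U(z_1)\ge\ln9-\frac1{3n}$. This is at least $\omega\ln(100n)$, because $\ln(250n)/(3n)<2<\ln9\cdot\ln2.5$. ∎

*Proof of Theorem 1.* Write $R=R_{\rm prod}$ and truncate as in Lemma A.3. By Lemma A.2, the resulting $w$ is bounded by $4L$ on $|u|\le3$. On the segment through $1$ it is bounded by $2e^{1/8}R\le4LR$. Lemma B.1 then gives, for the original channels,
$$\|J\|_2^2\le4LR^\omega+8/L.$$
Take $L=\sqrt2R^{-\omega/2}$, or $L\to\infty$ if $R=0$. By (2), $R_{\rm Haar}\le R+4\sqrt2R^{\omega/2}\le7R^{\omega/2}$.

If $R_{\rm Haar}>\beta$, this forces $R>(250n)^{-\log_3(7/\beta)}$. The second bound follows since $R_{\rm Haar}\le1$. ∎

*Proof of Proposition 1.* For $\psi=\bigotimes_l\psi_l$, let $Y=\bigotimes_l(\frac32\psi_l-\frac12I)$. This is an operator form of the estimator of Ref. [7], and $\|Y\|_\infty=1$. Expanding in Pauli strings gives $\mathbb E\operatorname{Tr}[\Delta(\psi)\Delta(Y)]=2^{-n}\sum_Px_P=\|J\|_2^2$.

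After truncation, $\|\Delta(Y)\|_\infty\le2L$. The original channels therefore satisfy $\|J\|_2^2\le2L\ell+8/L$. Take $L=2/\sqrt\ell$ and use (2) with $R_{\rm prod}\le\ell/2\le\sqrt\ell$. ∎

## Appendix C: The tight upper bound

The factor $L$ cost half of the exponent above. We remove it by setting aside a bounded number of blocks.

**Lemma C.1.** *For all $L\ge1$, $t\in(0,1)$ and $\delta>0$, there is an $N$, independent of $n$, with the following property. If $\Phi$ is completely positive and trace non-increasing with $\Phi(I)\le L$, then some set $F$ of at most $N$ blocks satisfies*
$$p:=\sum_{\operatorname{supp}P\cap F=\emptyset}a_P(\Phi)\,t^{|P|}\le1+\delta .$$

*Intuition.* The sum is the second moment of a matrix $H$ built from the operators $K_i^\dagger K_j$. It would be at most $1$ if the entries of $H$ commuted. Once no block is influential, the third moment of $H$ can no longer detect their failure to commute.

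*Proof.* The sum of $a_P(\Phi)$ over strings with a given support does not depend on the basis, so we use Pauli strings. Let $K_i$ be Kraus operators of $\Phi$, and set
$$G=\sum_{i,j}|i\rangle\langle j|\otimes K_i^\dagger K_j=\sum_PG_P\otimes P.$$
Then $G\ge0$, $\|G\|_\infty=\|\Phi(I)\|_\infty\le L$ and $\operatorname{Tr}_1G\le I$. Also $\|G_P\|_2^2=a_P(\Phi)$, and these numbers sum to at most $L$.

*Choice of $F$.* Define the influence of block $l$ as $\sum_{P_l\ne I}a_P(\Phi)t^{|P|}$. The influences sum to at most $L\max_jjt^j\le L/(1-t)$. For an $\varepsilon>0$ chosen below, let $F$ be the set of blocks with influence above $\varepsilon^2$. Then $|F|\le N:=L/((1-t)\varepsilon^2)$. Put
$$H=\sum_PH_P\otimes P:=\sum_{\operatorname{supp}P\cap F=\emptyset}t^{|P|/2}G_P\otimes P .$$
This is $G$ with a depolarizing channel applied to each block, so $0\le H\le L$ and $\operatorname{Tr}_1H\le I$. With $\operatorname{tr}=\operatorname{Tr}\otimes\tau$, we have $\operatorname{tr}H\le1$ and $\operatorname{tr}H^2=p\le L$.

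*Reduction to third moments.* Let $\tilde H=\sum_PH_P\otimes P^T$. The maps $Y\mapsto\operatorname{Tr}(Y)I\pm Y^T$ are completely positive. Applying them to the first factor of $H$ gives $\|H^{T_1}\|_\infty\le1$, and hence $\|\tilde H\|_\infty\le1$. Thus $\operatorname{tr}\tilde H^3\le\operatorname{tr}\tilde H^2=p$. Cauchy–Schwarz gives $p^2\le\operatorname{tr}H\operatorname{tr}H^3\le\operatorname{tr}H^3$. Therefore
$$p^2-p\le\operatorname{tr}H^3-\operatorname{tr}\tilde H^3.\tag{8}$$

*Comparison of third moments.* In each cube in (8), restrict the first two factors to strings of weight at most $D$. The discarded part has 2-norm at most $t^{D/2}\sqrt L$ with respect to $\operatorname{tr}$. By Hölder's inequality, with the operator norm on the third factor, the total error is at most $4L^2t^{D/2}$. What remains is
$$\sum_{|P|,|P'|\le D}\ \sum_{P''}\operatorname{Tr}(H_PH_{P'}H_{P''})\,\big[\tau(PP'P'')-\tau(P''P'P)\big].\tag{9}$$
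The bracket has modulus at most $2$. It vanishes unless $PP'P''\propto I$ and some block lies in all three supports, since the trace of two factors does not depend on their order.

Identify Pauli strings, up to phase, with characters $\chi_P$ of $\{\pm1\}^{2bn}$, where $\chi_P$ has degree at most $2b|P|$. Let
$$f_l=\sum_{P_l\ne I}\|H_P\|_2\,\chi_P,$$
and let $g_l$ be the part of $f_l$ with $|P|\le D$. Since $|\operatorname{Tr}(H_PH_{P'}H_{P''})|$ is at most the product of the three 2-norms, the modulus of (9) is at most $2\sum_l\mathbb E[g_l^2f_l]$.

Bonami's inequality [13] states that $\|g\|_4^2\le3^m\|g\|_2^2$ for a real function $g$ of degree at most $m$ on the cube. Moreover, $\|f_l\|_2\le\varepsilon$ and $\sum_l\|g_l\|_2^2\le DL$. Using $\mathbb E[g_l^2f_l]\le\|g_l\|_4^2\|f_l\|_2$, we obtain
$$p^2-p\le4L^2t^{D/2}+2\cdot9^{bD}DL\varepsilon .$$
Choose $D$, and then $\varepsilon$, so that the right side is at most $\delta$. Then $p\le1+\delta$. ∎

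*Proof of (3).* Suppose $\alpha_n(\beta)/n^{k-1}$ is unbounded. Then there is a sequence of channel pairs with $R_{\rm Haar}>\beta$ and $n^{k-1}R_{\rm train}\to0$. Along it $n\to\infty$, by (2) and Lemma A.2(1) with $F$ equal to all blocks.

Fix $L\ge1$, $t\in(\lambda,1)$ and $\delta>0$. Truncate each pair by Lemma A.3. Obtain $F$ from Lemma C.1 applied to the truncated $\bar{\mathcal E}$, and let $f=w_F$. By Lemma A.2:

- $|f(u)|\le4(1+\delta)$ for $|u|\le t/\lambda$;
- $f\ge0$ on a fixed real neighbourhood of $1$;
- $|f(1+iv)|=o(n^{1-k})$ uniformly for real $|v|\le n^{-1/2}$.

Let $T$ be the Taylor polynomial of $f$ at $1$ of degree $2k-2$. Since $t/\lambda>1$, Cauchy's estimates give $f-T=O(n^{1/2-k})$ on the segment. So $y\mapsto T(1+iy/\sqrt n)$ is $o(n^{1-k})$ on $[-1,1]$. Its degree is fixed, so its coefficients are also $o(n^{1-k})$. Hence $f^{(j)}(1)\to0$ for every $j\le2k-2$.

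By Montel's theorem, a subsequence converges locally uniformly on $|u|<t/\lambda$ to a function $f_\infty$. This limit vanishes at $1$ to order at least $2k-1$. It is nonnegative on both sides of $1$, so the order is at least $2k$. Dividing by the $2k$th power of the disc's Blaschke factor at $1$ and applying the maximum principle gives
$$|f_\infty(0)|\le4(1+\delta)(\lambda/t)^{2k}.$$
By (2) and Lemma A.3, $\beta\le2(1+\delta)(\lambda/t)^{2k}+4/L$. Letting $\delta\to0$, $t\to1$ and $L\to\infty$ yields $\beta\le2\lambda^{2k}$, contrary to the hypothesis. ∎

## Appendix D: Lower bounds

*Proof of (4).* Let $X$ be a traceless Hermitian one-block operator with $\tau(X^2)=1$ and $\mathbb E\langle X\rangle^2=\lambda$. Put $\kappa=\mathbb E\langle X^2\rangle^2$. For a set $S$ of blocks, let $X_S$ apply $X$ to each block in $S$. Given a real polynomial $f(z)=\sum_{j\le m}f_jz^j$ and $n\ge m$, define
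$$\mathcal N_j(\rho)=\mathbb E_{|S|=j}\,X_S\rho X_S,\qquad\Delta_f=\sum_jf_j\mathcal N_j .$$

*The two risks.* On training states,
$$\mathbb E|\langle X_SX_{S'}\rangle|^2=\lambda^{|S\triangle S'|}\kappa^{|S\cap S'|}=\sum_{T\subseteq S\cap S'}(\kappa-\lambda^2)^{|T|}\lambda^{|S|+|S'|-2|T|}.$$
Independent uniform sets of sizes $j$ and $j'$ have on average $\binom ji\binom{j'}i/\binom ni$ common subsets of size $i$. Hence
$$\mathbb E\|\Delta_f(\psi)\|_2^2=\sum_{i=0}^m\frac{(\kappa-\lambda^2)^i}{\binom ni}\left(\frac{f^{(i)}(\lambda)}{i!}\right)^2.\tag{10}$$
This is $O(n^{-k})$ whenever $(z-\lambda)^k$ divides $f$. On the other hand, the $X_S$ are orthonormal for $\tau$, so
$$\|J_{\Delta_f}\|_2^2=\sum_jf_j^2\Big/\binom nj\ge f(0)^2.\tag{11}$$

*Realization by channels.* Write $f_j=f_j^+-f_j^-$ in positive and negative parts, and suppose both sums $\sum_jf_j^\pm$ are below $1$. Choose $\gamma>1$ with $\gamma^m\sum_jf_j^\pm\le1$. Let $\Pi$ be the spectral projector of $\frac1n\sum_lX_l^2$ for $[0,\gamma]$. Maclaurin's inequality, applied to the commuting operators $X_l^2$, gives $\mathbb E_{|S|=j}X_S^2\le(\frac1n\sum_lX_l^2)^j$. So the two maps
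$$\rho\mapsto\sum_jf_j^\pm\,\mathcal N_j(\Pi\rho\Pi)$$
are trace non-increasing. Complete them to channels by outputting $I/d$ with the remaining probability. If $X$ is a Pauli string, then $\Pi=I$ and these are Pauli channels.

For pure $\psi$, their difference satisfies
$$\|\Delta(\psi)-\Delta_f(\psi)\|_2\le C\langle I-\Pi\rangle^{1/2}+d^{-1/2},$$
with $C$ independent of $n$. Both ensembles have average state $I/d$, and $\tau(I-\Pi)=e^{-\Omega(n)}$ by Hoeffding's inequality. When $(z-\lambda)^k$ divides $f$, equations (1), (10) and (11) therefore give
$$R_{\rm train}=O(n^{-k}),\qquad\liminf_nR_{\rm Haar}\ge f(0)^2/2 .$$
Thus $\alpha_n(\beta)=\Omega(n^k)$ for every $\beta<f(0)^2/2$.

*Choice of $f$.* For $k=1$, take $f=(1-\delta)(\lambda-z)$ with $\delta$ small. This covers all $\beta<\lambda^2/2$. The example of Section III corresponds to $X=Z$ and $f=1/3-z$.

In general, let $g(z)=\big(\frac{z-\lambda}{1-\lambda z}\big)^k=\sum_jg_jz^j$. On the unit circle, $|g|=1$ and $|g'|\le r:=2k/\eta$. By Cauchy–Schwarz and Parseval,
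$$\Big(\sum_j|g_j|\Big)^2\le\sum_{j\ge0}\frac1{1+j^2/r^2}\cdot\sum_j\Big(1+\frac{j^2}{r^2}\Big)g_j^2\le2+\pi r<\frac{9k}\eta .$$
Replace $(1-\lambda z)^{-k}$ by a sufficiently long Taylor polynomial and divide by $\sqrt{9k/\eta}$. The resulting $f$ is divisible by $(z-\lambda)^k$, with $\sum_j|f_j|<1$ and $f(0)^2=\eta\lambda^{2k}/(9k)$. ∎

*Proof of Theorem 2, part 2.* Since $\mathcal P$ is biased, some one-block projector $\Pi_0$ has $\mathbb E\langle\Pi_0\rangle>\tau(\Pi_0)$. Let $\Pi$ project onto the subspace where the fraction of blocks in $\Pi_0$ exceeds the midpoint of these two values. By Hoeffding's inequality, $\mathbb E\langle I-\Pi\rangle$ and $\tau(\Pi)$ are exponentially small.

Compare the identity with a unitary that is the identity on the range of $\Pi$ and is traceless on its complement. Then $R_{\rm train}\le4\mathbb E\langle I-\Pi\rangle$, while $R_{\rm Haar}=\frac d{d+1}(1-\tau(\Pi)^2)\to1$. ∎

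*Proof of Theorem 2, part 3.* We adapt the counterexamples of Ref. [1]. Let $X$ be Hermitian, with $\|X\|_\infty=1$ and $\langle X\rangle=0$ almost surely. Let $\mathcal E_A$ measure the first block with effects $(I\pm X)/2$ and replace that block by the outcome bit. Let $\mathcal E_B$ do the same but flip the bit. Then $\Delta(\rho)=Z\otimes\operatorname{Tr}_1(X_1\rho)$, so $R_{\rm train}=0$. However, $\|J\|_2^2=2\operatorname{Tr}(X^2)/q^2\ge2/q^2$, and (1) gives $R_{\rm Haar}\ge2/(3q^2)$. ∎

## Appendix E: Unital channels

Here $b=1$ and $\bar{\mathcal E}(I)=I$. By Lemma A.2, $\sum_P|a_P|\le4$ and $|w(u)|\le4$ for $|u|\le3$. Since $\Delta(I)=0$, equation (1) gives $2R_{\rm Haar}\le w(0)\le3R_{\rm Haar}$.

*Proof of (5).* Let $|v|\le n^{-1/2}$. By Lemma A.2, $|w(1+iv)|\le4R_{\rm prod}$. At $u=iv$, each factor on the right of (7) has modulus at most $\frac12\sqrt{1+v^2}$. Hence $|w(iv)|\le e^{1/2}w(0)\le5R_{\rm Haar}$. Lemma B.1 with $C=4$ gives both bounds.

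For sharpness, take $X=Z$ in Appendix D. For each $k$, this gives Pauli channels with $R_{\rm prod}=O(n^{-k})$ and $\liminf R_{\rm Haar}\ge9^{-k}/(27k)$. A bound $R_{\rm Haar}\le CR_{\rm prod}^{1/\log_a(C'n)}$ would imply $9^{-k}/(27k)\le Ca^{-k}$ for all $k$, so $a\le9$.

For the other direction, compare $\mathcal N_k$ with the completely depolarizing channel. Equations (1), (10) and (11) with $f=z^k$ give $R_{\rm Haar}=O(n^{-k})$ and $R_{\rm prod}\to9^{-k}/2$. The same argument applies. ∎

*Proof of (6).* Let $\sigma_{PQ}=\pm1$ according to whether $P$ and $Q$ commute. Then
$$a_P=2^{-n}\sum_Q\sigma_{PQ}\,x_Q,\qquad m_P:=\mathbb E_{\mathcal Q}\operatorname{Tr}(P\rho P\rho)=2^{-n}\sum_Q\sigma_{PQ}\,\mathbb E_{\mathcal Q}\langle Q\rangle^2 .$$
Local invariance removes the cross terms in the risk. By Parseval,
$$2R_{\mathcal Q}=\sum_Qx_Q\,\mathbb E_{\mathcal Q}\langle Q\rangle^2=\sum_Pa_Pm_P .$$
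The number $m_P$ is nonnegative and depends only on the support $S$ of $P$. Since $\sum_{\operatorname{supp}P\subseteq S}m_P=2^{|S|}\,\mathbb E\operatorname{Tr}\rho_{S^c}^2\le2^{|S|}$, we get $m_P\le(2/3)^{|S|}$. A similar count appears in Ref. [5].

Put $A_S=\sum_{\operatorname{supp}P=S}a_P$ and $N(t)=\sum_S|A_S|t^{|S|}$. Then $2R_{\mathcal Q}\le N(2/3)$ and $N(1)\le4$, and $\ln N$ is convex in $\ln t$. Let $\theta=\ln(3/2)/\ln(3n)$.

For Haar training, $|a_P|\le a_I\le3R_{\rm Haar}$, so $N(\frac1{3n})\le3eR_{\rm Haar}$. Convexity gives $N(2/3)\le4(3eR_{\rm Haar}/4)^\theta\le6R_{\rm Haar}^\theta$.

For product training, substitute $z_l=(1+2y_l)/3$. By (7) with $u_l=3z_l$,
$$\sum_SA_S\prod_{l\in S}z_l=\sum_P3^{-|P|}x_P\prod_l(1\pm y_l)=:\sum_TB_T\prod_{l\in T}y_l,$$
where the sign is $+$ exactly when $P_l=I$. Thus $|B_T|\le2R_{\rm prod}$.

Let $\tilde N(t)=\sum_T|B_T|t^{|T|}$. Then $\tilde N(\frac1{3n})\le4R_{\rm prod}$, and the substitution gives $\tilde N(1)\le N(1)\le4$. By convexity, $\tilde N(2/3)\le4R_{\rm prod}^\theta$. Substituting back $y_l=(3z_l-1)/2$ gives $N(1/9)\le\tilde N(2/3)$. A last use of convexity yields
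$$N(2/3)\le4R_{\rm prod}^{\,\theta\ln(3/2)/\ln9}.$$
Since $\ln^2(3/2)/\ln9>1/14$, this proves (6). ∎
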